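# When Can the Heap Be Eliminated? Width Dichotomies for Horn Encodings over Linear Integer Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-indexed heap invariants translate deterministic heap programs into equi-safe Horn clauses over integers. We determine how far any translation of this kind can go. We fix a program, leave its operations on data as parameters, and admit as an encoding any finite set of Horn clauses over linear integer arithmetic. An encoding is *word-level* if the size of its counterexamples does not grow with the magnitude of the data. We prove that a sound and complete word-level encoding exists exactly when the program has finite *replay width*, a treewidth of its data flow in which recomputable values are free. Otherwise, every sound and complete encoding needs counterexamples of size linear in the bit length of the data, and Gödel numbering attains this bound. We then ask that safety under linear contracts for the operations imply satisfiability of the encoding under contracts in a decidable assertion language. A sound word-level encoding with this property exists exactly when the corresponding ordinary treewidth is finite, so determinism no longer helps. In particular, every sound word-level encoding of a simple deterministic list program has a safe instance that no solver using linear contracts can verify.

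## 1 Introduction

A common way to verify a heap-manipulating program is to remove the heap and pass the resulting constrained Horn clauses (CHCs) to a solver for linear integer arithmetic. Space invariants [11] and cell morphing [14] do this soundly, but they can raise false alarms. Esen, Rümmer and Weber [8] showed that false alarms can be avoided. Their *time-indexed heap invariants* identify each read by the program input and a counter, and give a sound and complete encoding of deterministic programs.

This result leaves two questions open. The first concerns nondeterminism. In [8], nondeterministic values are either extracted bit by bit from an integer seed or read from an input array. The seed is a Gödel numbering, which the approach was designed to avoid, and the array takes the clauses outside integer arithmetic. Can both be dispensed with, and for which programs? The second question concerns solvers. Completeness guarantees that the clauses have a set-theoretic solution, but a solver has to write one down. Can an encoding guarantee that a simple proof of the program remains expressible?

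We answer both questions, for each program and over all encodings into linear integer arithmetic. As in [8], an encoding must work for all interpretations of the program's operations on data. It may otherwise depend on the program in any way, and use any number of predicates, history variables and prophecy variables. We separate practical encodings from Gödel numberings by the size of their counterexamples on $w$-bit data. For a fixed failing run, the best achievable size is either bounded or linear in $w$. The worst case over runs is decided by two widths of the program's data flow.

| Flow width | Replay width | Sound and complete | Sound and complete for contracts |
|---|---|---|---|
| finite | finite | $O(1)$ | $O(1)$ |
| infinite | finite | $O(1)$ | $\Theta(w)$ |
| infinite | infinite | $\Theta(w)$ | $\Theta(w)$ |

The main difficulty is that clauses can combine data arithmetically. A single argument may hold the sum of unboundedly many heap cells, so the usual arguments that count variables do not apply. We show that a short counterexample gains nothing from such combinations.

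The lower bounds do not cover clauses over arrays, lists or multiplication. The encodings in the upper bounds are interpreters, and we make no claim about their practical performance.

### 1.1 Contributions

1. A characterisation of the programs that have a sound and complete word-level encoding, with a tight lower bound for all other programs (Theorem 4.4).
2. A characterisation of the programs that have a sound word-level encoding that is complete for contracts. The lower bound holds for every decidable assertion language (Theorem 5.2).
3. For finite flow width, a word-level encoding with linear solutions on any given recursively enumerable set of safe linear instances (Proposition 6.1).
4. For two list programs, an extension of both impossibility results to computable translators that inspect the code of the operations. This assumes a computable bound on counterexample size, with calls counted as single steps (Theorem 6.2).

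### 1.2 Organization of the Paper

Section 2 presents the two list programs, and Section 3 defines encodings and widths. Sections 4 and 5 prove the two dichotomies, and Section 6 extends them. Section 7 discusses related work. The main technical lemma is proved in the appendix.

## 2 Motivating Example

The following program generates a sequence of values and compares each with all earlier ones. The list `L` is on the heap, and `x` is the input.

```
assume first(x);  L := [x];
while more(x) {
    y := next(x);                     // variant ITERATE
 // havoc(y); assume next(x, y);      // variant GUESS
    for each z in L { assume ok(z, y); }
    L := y :: L;  x := y;
}
assume last(x);  error
```

In **Iterate**, `next` is a deterministic procedure, and time-indexed invariants are complete. Intuitively, any list element can be recomputed from the input, so a predicate never has to hold many elements at once.

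In **Guess**, `next` only constrains a nondeterministic value. To confirm an error, an encoding must establish that the *same* values passed all pairwise tests. We show that it can do so only with work linear in their bit length.

The variants are closer than they appear. A solver does not know the graph of the procedure `next`. It works with a contract, which may allow several results, and under that contract Iterate behaves like Guess. We show that no word-level encoding can recover from this loss.

## 3 Preliminaries

### 3.1 Programs and Instances

A finite signature $\Sigma$ consists of *guards* and *operations*, each with at least one argument. A *program* $P$ is a finite control-flow graph with an error location. It has integer data variables and pointer variables, and heap objects have data fields and pointer fields. Its statements are:

- copying a variable, and comparing pointers;
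- allocating an initialised object, and reading or writing a field (invalid accesses block);
- $\mathbf{havoc}(x)$, $x := f(\bar y)$ for an operation $f$, and $\mathbf{assume}\ r(\bar y)$ for a guard $r$.

Initially, data variables are arbitrary, pointers are null and the heap is empty. As in [8], there is no pointer arithmetic. Branching is a choice between guarded edges. Thus the loop of Section 2 may be entered when `more` holds and may always be left. In our instances of that example `more` and `last` exclude each other, so the usual reading gives the same failing runs.

An *instance* $I$ is a set of ground atoms $r(\bar a)$ and $f(\bar a,b)$ over $\mathbb Z$. Its *elements* are the integers occurring in them. The statement $x := f(\bar y)$ chooses any $b$ with $f(\bar y,b)\in I$, and blocks if there is none. For a set $F$ of operations, $I$ is *$F$-functional* if each $f\in F$ is a partial function. It is *functional* if this holds for all operations. It is *linear* if all its relations are definable in Presburger arithmetic.

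An instance *fails* if $P$ can reach the error location under it, and is *safe* otherwise. We write $I\to J$ if there is a homomorphism, that is, a map on elements that preserves atoms. We use two facts:

- **(F1)** If $I$ fails and $I\to J$, then $J$ fails. To see this, extend the homomorphism to $\mathbb Z$ and apply it to the failing run.
- **(F2)** Every failing instance contains a finite failing one, namely the atoms used by the run. The finite failing instances are recursively enumerable.

### 3.2 Encodings

An *encoding* of $P$ is a finite set $H$ of CHCs with Presburger constraints. Clause bodies may contain unknown predicates, $\Sigma$-atoms and negated guard atoms. We write $H[I]$ for $H$ with $\Sigma$ interpreted by $I$.

A *counterexample* of $H[I]$ is a finite sequence of ground clauses with three properties. All constraints and $\Sigma$-literals are true, every unknown body atom is the head of an earlier clause, and the last head is *false*. Its *size* is its length, so shared subderivations count once. The system $H[I]$ is unsatisfiable exactly when it has a counterexample.

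The encoding is *sound* if $H[I]$ is unsatisfiable for every failing functional $I$. It is *complete* if $H[I]$ is satisfiable for every safe functional $I$.

**Definition 3.1 (Cost).** Let $A$ be a finite failing functional instance. Consider all functional $I$ that receive a homomorphism from $A$ with values in $[-2^w,2^w]$. Then $\mathrm{cost}_H(A,w)$ is the supremum, over these $I$, of the least size of a counterexample of $H[I]$. The encoding is *word-level* if, for every $A$, the cost is bounded in $w$.

An encoding is word-level whenever its counterexample size is bounded in terms of the length of the failing run. Time-indexed invariants are an example. Replaying a run of length $T$ once for each accessed address gives a counterexample of size $O(T^2)$.

We assume that all arguments of atoms are variables and that constraints are conjunctions of linear inequalities. This form is obtained by eliminating quantifiers, splitting disjunctions and introducing variables for quotients. It does not change counterexample sizes. Let $D(H)\ge1$ bound the number of variables in a clause.

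### 3.3 Replay Width and Flow Width

A *tree decomposition* of a finite instance $U$ labels the nodes of a finite tree with finite sets of integers, called bags. Each atom must lie within a bag, and the nodes containing a given integer must be connected.

A bag is *$F$-generated* by a subset if all its members can be obtained from that subset by repeatedly applying atoms $f(\bar a,b)\in U$ that lie within the bag and have $f\in F$. An *$F$-decomposition of width $k$* is a tree decomposition in which every bag is $F$-generated by at most $k$ members.

**Definition 3.2 (Widths).** The *$F$-width* of $P$ is the least $k\geq 1$, or $\infty$ if there is none, with the following property. For every failing functional $I$, there is a finite failing $U\to I$ with an $F$-decomposition of width $k$. The *replay width* is obtained when $F$ contains all operations. The *flow width* is obtained when $F=\emptyset$, in which case bags have at most $k$ members.

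The replay width is at most the flow width. A program with $k$ data variables and no havoc has replay width at most $k$, since its inputs generate all values of a run. This case, with a single bag, is the situation exploited in [8].

For the programs of Section 2, let $A_n$ have the atoms $\mathit{first}(1)$ and $\mathit{last}(n)$, the atoms $\mathit{more}(i)$ and $\mathit{next}(i,i+1)$ for $1\le i<n$, and the atoms $\mathit{ok}(i,j)$ for $1\le i<j\le n$. This instance is functional and fails.

**Lemma 3.3 (Widths of the examples).** *If $U\to A_n$ and $U$ has a tree decomposition whose bags have fewer than $n$ members, then $U$ is safe. Hence Guess has infinite replay width, while Iterate has replay width 1 and infinite flow width.*

*Proof.* The successive values of `x` in a failing run on $U$ must be mapped to $1,2,\dots,n$. They are therefore $n$ distinct elements, pairwise joined by $\mathit{ok}$. Every clique lies within a bag of a tree decomposition, which proves the first claim. Guess has no operations, so its two widths coincide. In Iterate, the input generates every value that a run uses. ∎

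## 4 Complete Encodings and Replay Width

### 4.1 The Encoding $\mathit{Enc}_{F,k}$

We first describe instances of small width by formulas with few variables. Terms are built from $x_1,\dots,x_{2k}$ and the operations in $F$. Formulas are built from $\Sigma$-atoms and equalities by $\wedge$ and $\exists$. In an $F$-functional instance, an atom is true if its terms are defined and their values satisfy it.

**Lemma 4.1 (Describing a decomposition).** *From an $F$-decomposition of $U$ of width $k$, one can compute a sentence $\psi_U$ such that an $F$-functional instance $I$ satisfies $\psi_U$ if and only if $U\to I$.*

*Proof.* Root the tree. Name the generators of a bag by $x_1,\dots,x_k$ at even depth and by $x_{k+1},\dots,x_{2k}$ at odd depth. Each member $u$ of the bag at $\nu$ is then described by a term $t_{\nu,u}$.

Let $\psi_\nu$ be the conjunction of the atoms within this bag, with each $u$ replaced by $t_{\nu,u}$, and of one formula
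$$\exists \bar y.\ \Big(\psi_\mu\wedge\bigwedge_u t_{\nu,u}=t_{\mu,u}\Big)$$
for each child $\mu$. Here $\bar y$ names the generators at $\mu$, and $u$ ranges over the members common to both bags. Let $\psi_U$ be the existential closure of the formula at the root.

A homomorphism supplies witnesses for all quantifiers, since by functionality each $t_{\nu,u}$ evaluates to the image of $u$. Conversely, given witnesses, map $u$ to the value of $t_{\nu,u}$. The equalities and the connectedness condition make this map well defined, and it preserves all atoms. ∎

Number all terms and formulas. Every recursively enumerable relation on codes is the least solution for a predicate in a set of CHCs over linear arithmetic, by simulation of a counter machine. We use this for the predicates $\mathit{Var}$, $\mathit{App}$, $\mathit{Atom}$, $\mathit{And}$ and $\mathit{Ex}$, which decompose codes. We also use it for $\mathit{Bad}$, which holds for the codes of the sentences $\psi_U$ obtained from failing $U$ and $F$-decompositions of width $k$. This set is enumerable by (F2).

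The encoding $\mathit{Enc}_{F,k}$ consists of the clauses for these predicates and the following ones. Here $\bar x=(x_1,\dots,x_{2k})$, $f\in F$, and $R$ is a symbol of $\Sigma$ or equality.

$$
\begin{aligned}
\mathit{Val}(e,\bar x,x_i)&\leftarrow \mathit{Var}_i(e)\\
\mathit{Val}(e,\bar x,y)&\leftarrow \mathit{App}_f(e,\bar e)\wedge\textstyle\bigwedge_j \mathit{Val}(e_j,\bar x,y_j)\wedge f(\bar y,y)\\
\mathit{Sat}(e,\bar x)&\leftarrow \mathit{Atom}_R(e,\bar e)\wedge\textstyle\bigwedge_j \mathit{Val}(e_j,\bar x,y_j)\wedge R(\bar y)\\
\mathit{Sat}(e,\bar x)&\leftarrow \mathit{And}(e,e_1,e_2)\wedge \mathit{Sat}(e_1,\bar x)\wedge \mathit{Sat}(e_2,\bar x)\\
\mathit{Sat}(e,\bar x)&\leftarrow \mathit{Ex}_i(e,e_1)\wedge \mathit{Sat}(e_1,\bar x[y/x_i])\\
\mathit{false}&\leftarrow \mathit{Bad}(e)\wedge \mathit{Sat}(e,\bar x)
\end{aligned}
$$

The code of a term plays the role of the time index in [8]: it names a value that can be recomputed from $\bar x$.

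**Lemma 4.2 (Correctness of $\mathit{Enc}_{F,k}$).** *If $P$ has $F$-width at most $k$, then $\mathit{Enc}_{F,k}$ is sound and word-level, and it is satisfiable on every safe $F$-functional instance.*

*Proof.* On an $F$-functional instance, structural induction shows that $\mathit{Val}$ and $\mathit{Sat}$ derive exactly the values of terms and the truth of formulas. The size of the required derivation is bounded in terms of the code alone.

A counterexample on $I$ thus yields a failing $U\to I$ by Lemma 4.1, so $I$ fails by (F1). Conversely, given a finite failing functional $A$, choose $U\to A$ as in Definition 3.2. Every functional $I$ with $A\to I$ satisfies $\psi_U$, and so has a counterexample whose size is bounded in terms of $\psi_U$. Soundness follows by (F2). ∎

### 4.2 Optimality of $\mathit{Enc}_{F,k}$

The next lemma converts any short counterexample into an instance of small width. For an instance $A$ with elements $1,\dots,n$, let $A[M]$ be its copy under $i\mapsto M^i$.

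**Lemma 4.3 (Unravelling).** *Let $H$ be an encoding, $F$ a set of operations, and $A$ a functional instance with elements $1,\dots,n$. There is a constant $c\geq 1$ with the following property. Suppose that $m\ge1$, $M=2^{cm}$, and $H[A[M]]$ has a counterexample of size at most $m$. Then there are a finite instance $U$ and positive integers $d_u$, one for each element $u$ of $U$, such that the following hold. We write $U_t$ for the image of $U$ under $u\mapsto u+td_u$, and $J=\bigcup_{t\in\mathbb N}U_t$.*

1. *$U\to A$, and $U$ is $F$-functional and has an $F$-decomposition of width $D(H)$.*
2. *The map $(u,t)\mapsto u+td_u$ is injective.*
3. *$H[K]$ is unsatisfiable for every instance $K$ that contains some $U_t$ and whose guard atoms all belong to $J$.*

*The constant $c$ is computable from $H$ and $A$, and $U$ and the $d_u$ are computable from the counterexample.*

The proof is in Appendix A. Its idea is that a short derivation cannot tie the widely separated numbers $M^i$ to one another. Every clause variable then behaves like a linear form in these numbers. Each subderivation can be moved independently in the directions that its head does not determine. Even in combination with the operations in $F$, a clause with $D$ variables determines only a set of values with at most $D$ generators.

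**Theorem 4.4 (Dichotomy for completeness).** *Let $P$ be a program.*

1. *If $P$ has finite replay width, it has a sound and complete word-level encoding.*
2. *If $P$ has infinite replay width, then every sound and complete encoding $H$ has $\mathrm{cost}_H(A,w)=\Omega(w)$ for some $A$.*
3. *In either case, $P$ has a sound encoding that has cost $O(w)$ for every $A$ and is satisfiable on all safe instances.*

*Proof.* (1) is Lemma 4.2, with $F$ the set of all operations.

(2) Take the same $F$, and let $D=D(H)$. Since the replay width exceeds $D$, some failing functional $A$ receives no homomorphism from a finite failing instance with an $F$-decomposition of width $D$. By (F2) we may take $A$ to be finite. It is nonempty, and we name its elements $1,\dots,n$.

For $w\ge cn$, put $m=\lfloor w/(cn)\rfloor$ and $M=2^{cm}$. The elements of $A[M]$ are at most $2^w$. Suppose that $\mathrm{cost}_H(A,w)\le m$. Lemma 4.3, with $K=U_0=U$, gives a functional $U\to A$ with an $F$-decomposition of width $D$ such that $H[U]$ is unsatisfiable. By completeness $U$ fails, contradicting the choice of $A$. Hence $\mathrm{cost}_H(A,w)>\lfloor w/(cn)\rfloor$.

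(3) Read a natural number $s$ as a sequence of integers in self-delimiting binary, as the havoc macro of [8] does. CHCs can extract the $i$-th entry in $O(iw)$ steps when the entries have $O(w)$ bits, and the extracted value is unique.

In $\mathit{Enc}_{\emptyset,k}$, replace $\bar x$ by $s$, evaluate the $i$-th variable to the $i$-th entry, and drop the clauses for $\exists$. Let $\mathit{Bad}$ hold for the conjunction of the atoms of any finite failing instance, with elements replaced by variables. A counterexample on $I$ exists exactly when some finite failing instance maps to $I$, which means that $I$ fails. For fixed $A$, one of size $O(w)$ exists. ∎

In particular, Guess has no sound and complete word-level encoding. In its dependence on $w$, the bit-by-bit seed of [8] is optimal for this program.

## 5 Contracts and Flow Width

### 5.1 Completeness for Contracts

Suppose now that the operations are implemented by heap-free deterministic procedures, which may contain loops and assume statements. The solver receives $H$ together with the clauses of these procedures. Every solution interprets each operation by a relation containing its graph.

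We call $K$ a *contract* for $I$ if $K\supseteq I$ and both have the same guard atoms. Inlining the procedures does not avoid contracts. A linear solution then gives a precondition and a postcondition at each call site. The conjunction of the formulas $\forall\bar v.\,(\mathit{pre}\Rightarrow\mathit{post})$, where $\bar v$ are the caller's other variables, is a linear contract.

An *assertion language* $\mathcal L$ is an effectively enumerable set of formulas that can express all linear relations, and whose truth at given integers is decidable. Examples are Presburger arithmetic, Büchi arithmetic, and quantifier-free arithmetic with multiplication, remainders and exponentiation. An *$\mathcal L$-contract* defines each operation by a formula of $\mathcal L$.

**Definition 5.1.** An encoding $H$ is *complete for $\mathcal L$-contracts* if the following holds for every computable functional instance $I$. If $I$ has a safe linear contract, then $H[K]$ is satisfiable for some $\mathcal L$-contract $K$ for $I$.

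This is a weak requirement. The solver may replace the given contract by a stronger one, and may interpret all other predicates by arbitrary sets.

### 5.2 The Dichotomy

**Theorem 5.2 (Dichotomy for contracts).** *Let $P$ be a program and $\mathcal L$ an assertion language.*

1. *If $P$ has finite flow width, it has a sound word-level encoding that is complete for $\mathcal L$-contracts.*
2. *If $P$ has infinite flow width, then every sound encoding $H$ that is complete for $\mathcal L$-contracts has $\mathrm{cost}_H(A,w)=\Omega(w)$ for some $A$.*

*The encoding of Theorem 4.4(3) attains the bound in (2).*

*Proof.* By Lemma 4.2, $\mathit{Enc}_{\emptyset,k}$ is satisfiable on every safe instance, and in particular on the given contract. The same holds for the encoding of Theorem 4.4(3). This proves (1) and the final claim.

For (2), let $D=D(H)$. As before, choose a finite failing functional $A$ with elements $1,\dots,n$ that receives no homomorphism from a finite failing instance with bags of size at most $D$. Suppose that $\mathrm{cost}_H(A,w)\le\lfloor w/(cn)\rfloor$ for some $w\ge cn$. Apply Lemma 4.3 with $F=\emptyset$.

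The resulting $U$ is safe by the choice of $A$. The instance $J$ is linear and is a disjoint union of copies of $U$. Hence $J\to U$, and $J$ is safe by (F1). We construct a computable functional $I$ that has $J$ as a contract, and all of whose $\mathcal L$-contracts contain some $U_t$.

Let $\alpha_0,\dots,\alpha_{\ell-1}$ be the operation atoms of $U$, and let $\alpha_j^t$ be their copies in $U_t$. If $\ell=0$, take $I=J$. Otherwise, for a computable function $\chi:\mathbb N\to\{0,\dots,\ell-1\}$ to be chosen below, let
$$I=\{\text{guard atoms of }J\}\cup\{\alpha^t_{\chi(t)}\mid t\in\mathbb N\}.$$
The copies are disjoint, each contributes one operation atom, and operations have at least one argument. So $I$ is functional. It is also computable, and $J$ is a contract for it.

To choose $\chi$, enumerate the pairs $e=(\varphi,j)$ in which $\varphi\in\mathcal L$ has the arity of $\alpha_j$. Let $N_e$ be the set of $t$ such that $\varphi$ is false on the tuple of $\alpha_j^t$. These sets are uniformly decidable. At stage $t$, take the least $e\le t$ that has not been served and has $t\in N_e$. Serve it by setting $\chi(t)$ to its component $j$. If there is no such $e$, set $\chi(t)=0$. Each $e$ is served at most once, so every $e$ with infinite $N_e$ is eventually served.

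Let $K$ be an $\mathcal L$-contract for $I$, and let $\varphi$ define the operation of $\alpha_j$ in $K$. The pair $(\varphi,j)$ is never served, since serving it would put into $I$ an atom that is missing from $K$. Hence $K$ contains $\alpha_j^t$ for all but finitely many $t$.

This holds for each $j$, so $K$ contains $U_t$ for all large $t$. By Lemma 4.3(3), $H[K]$ is unsatisfiable. This contradicts completeness for $\mathcal L$-contracts. ∎

When $\mathcal L$ is Presburger arithmetic, no diagonalisation is needed. Let $\chi(t)$ be the binary length of $t$ modulo $\ell$. Each $N_e$ is ultimately periodic, and each $\chi^{-1}(j)$ contains arbitrarily long intervals. So an infinite $N_e$ meets every $\chi^{-1}(j)$.

For Iterate we may take $A=A_n$ with any $n>D(H)$, by Lemma 3.3. The hard instance is then an ordinary deterministic program in linear arithmetic, with one halving loop inside `next`. Its safety is easy to prove. The contract $J$ holds whatever that loop computes, and under $J$ the list never has more than $n$ cells.

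Taking $H$ to be the time-indexed encoding, we obtain clauses that are satisfiable by [8] but have no linear solution. Adding counters, tags, caches or prophecy variables can change which instance is hard. As long as the encoding stays sound and word-level, such an instance exists.

## 6 Extensions

### 6.1 Linear Solutions for All Predicates

Theorem 5.2(1) concerns only the contracts. The remaining predicates can also be given linear solutions, for all contracts whose safety is provable in a fixed sound proof system. The argument is a form of universal search [12].

**Proposition 6.1.** *Let $P$ have finite flow width, and let $\Pi$ be a recursively enumerable set of safe linear instances, given by formulas. Then $P$ has a sound word-level encoding that is satisfiable on all safe instances and has a linear solution on each instance in $\Pi$.*

*Proof.* Assume that $\Pi$ is nonempty, enumerate it as $J_0,J_1,\dots$, and start from $H=\mathit{Enc}_{\emptyset,k}$. Add a height argument to every unknown predicate, equal to $h\ge0$ in the body and to $h+1$ in the head. Replace the head *false* by $\mathit{Err}(h+1)$.

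Next, define a predicate $\mathit{Out}(j)$ that is derivable exactly when the instance has an atom outside $J_j$. Its clauses simulate a register machine that keeps $j$ in a register and starts from any atom of the instance. The machine computes a quantifier-free formula for the complement of the corresponding relation of $J_j$. It evaluates this formula on the atom, multiplying by constants through repeated addition and guessing quotients for congruences. The length of its runs is bounded in terms of $j$. Finally, add
$$\mathit{All}(0),\qquad \mathit{All}(j+1)\leftarrow \mathit{All}(j)\wedge \mathit{Out}(j),\qquad \mathit{false}\leftarrow \mathit{Err}(h)\wedge \mathit{All}(h).$$

Every counterexample contains one of $H$, so the system is satisfiable on safe instances. By (F1), a failing instance is contained in no $J_j$. On such an instance, $\mathit{All}(h)$ has a derivation whose size is bounded in terms of $h$. The new encoding is therefore sound and word-level.

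On the instance $J_j$, interpret $\mathit{All}(h)$ by $0\le h\le j$. Interpret the predicates of $H$ and $\mathit{Err}$ by their least solution at heights up to $j$, and by *true* above. Interpret the machine's predicates and $\mathit{Out}$ by their least solution at index $j$, and by *true* at other indices. All these relations are linear, since the least solutions involved need only boundedly many unfoldings. The atom $\mathit{Out}(j)$ is false, and so is $\mathit{Err}(h)$ for $h\le j$. Hence all clauses hold. ∎

### 6.2 Translators That Inspect the Operations

One might hope to escape the lower bounds by analysing the code of the operations before choosing the clauses.

A *concrete version* $p$ of a program supplies a heap-free deterministic procedure for each symbol of $\Sigma$, with terminating procedures for guards. A *translator* is a total computable map $p\mapsto H_p$ from program texts to encodings. The $\Sigma$-literals in $H_p$ denote the relations that $p$ computes. The translator is *word-level* if there is a total computable $\gamma$ such that $H_p$ has a counterexample of size at most $\gamma(p,T)\geq 1$ whenever $p$ has a failing run of $T$ steps. A procedure call counts as one step.

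**Theorem 6.2.** *For every word-level translator and every assertion language $\mathcal L$:*

1. *Some safe concrete version $p$ of Guess has an unsatisfiable $H_p$.*
2. *Some concrete version $p$ of Iterate has a safe linear contract, although $H_p[K]$ is unsatisfiable for each of its $\mathcal L$-contracts $K$.*

*Proof.* By Kleene's recursion theorem [16], we may construct $p$ so that its procedures have access to the text of $p$. Each procedure begins with the same computation.

It computes $H_p$, the number $n=D(H_p)+1$, and the length $T$ of a failing run on $A_n$. It sets $m=\gamma(p,T)$ and $M=2^{cm}$, with $c$ from Lemma 4.3 for $A_n$ and $F=\emptyset$. It then decides whether $H_p[A_n[M]]$ has a counterexample of size at most $m$, which is a question in Presburger arithmetic. This computation terminates regardless of how $p$ behaves afterwards.

If the answer is no, the procedures implement $A_n[M]$. Then $p$ fails in $T$ steps, which contradicts the bound $\gamma$. So the answer is yes, and the procedures compute $U$ and the $d_u$ of Lemma 4.3. By Lemma 3.3, $U$ is safe.

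For (1), the procedures implement $U$. For (2), they implement the instance $I$ from the proof of Theorem 5.2. Both claims follow from Lemma 4.3(3) as before. ∎

## 7 Related Work

*Heap encodings.* The closest work, and the source of our questions, is that of Esen, Rümmer and Weber [8]. It improves on the incomplete encodings of [11, 14]. The knitted trees of Faella and Parlato [9] represent exactly those executions on trees that stay within given bounds on visits and allocations. Nagatomi et al. [15] give a sound and complete CHC encoding of message-passing programs, using constraints over lists. These works construct particular encodings, whereas our lower bounds quantify over all encodings into linear integer arithmetic.

*Program schemes.* Treating operations as parameters, and trading arrays for recursion and counters, go back to comparative schematology [4, 5]. Stewart [18] showed that schemes with arrays and guessing define problems outside bounded-variable infinitary logic. That separation does not allow arithmetic on the data, which is essential here because Gödel numbering overcomes it.

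*Treewidth and Datalog.* The connection between Datalog, unravelling, treewidth and bounded-variable formulas is classical [7, 10], and Lemma 4.1 adapts it to terms. Adler's closure tree-width [1] is the closest precursor of replay width. It takes functional dependencies into account and yields tractable query evaluation. Madhusudan and Parlato [13] use the treewidth of runs to explain decidability results for automata with storage.

*Built-in arithmetic.* Afrati, Cosmadakis and Yannakakis [2] prove lower bounds for Datalog on finite ordered structures. Collapse theorems [3] remove quantification over a background structure from first-order queries. Lemma 4.3 also has to control the number of variables and the size of derivations. Its distinction between tight and slack constraints is in the style of sensitivity analysis for integer programs [6].

## 8 Conclusion

We have characterised when a heap can be replaced by Horn clauses over linear integer arithmetic, uniformly in the data operations and without work that grows with the bit length of the data. For completeness, the condition is finite replay width, which explains the role of determinism in time-indexed invariants. For completeness under contracts, the condition is finite flow width, and determinism does not weaken it. Outside these classes, the corresponding guarantee requires counterexamples of size linear in the bit length, or a richer constraint theory. It remains open whether programs of small width have encodings that are also effective with current solvers.

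## A Appendix: Proof of Lemma 4.3

Call a quantity *small* if its absolute value is at most $2^{O(m)}$, with a constant that depends only on $H$ and $A$. None of the bounds below depends on $M$. We choose $c$ at the end, so that $M$ exceeds the finitely many small bounds required.

We use the elementary fact that $N$ proper affine subspaces cannot cover a grid $\{0,\dots,N\}^l$.

**Step 1: the counterexample as a linear system.** Rename apart the variables of the ground clauses in the counterexample, and call them $\bar z$. Add unknowns $\bar x=(x_1,\dots,x_n)$, and write $v=(\bar x,\bar z)$. Form a system $Gv\le b$ from the following rows, writing each equation as two inequalities:

- the constraints of the clauses;
- for each unknown body atom, equations between its arguments and those of one chosen earlier head that equals it;
- for each argument of a positive $\Sigma$-atom whose value is $M^i$, an equation between that argument and $x_i$;
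- the inequalities $x_i\ge0$.

The counterexample gives an integer solution $v^\circ$ with $x_i^\circ=M^i$. There are $O(m)$ unknowns, and the rows of $(G\,|\,b)$ have 1-norm at most a constant $c_0$. By Hadamard's inequality, all minors of $(G\,|\,b)$ are bounded by a small $\Delta\geq 1$.

Let $\theta\geq 0$ be a small threshold, to be fixed in Step 4. A row is *tight* if its slack at $v^\circ$ is at most $\theta$. All equations are tight.

**Step 2: a linear form for each variable.** We claim that there are an integer $\delta$ with $1\le\delta\le\Delta$ and an integer matrix $\Lambda$ with entries bounded by $\Delta$, such that every tight row of $G$ vanishes on $(\delta\eta,\Lambda\eta)$ for all $\eta\in\mathbb Z^n$.

Let $\rho$ be the rank of the $\bar z$-parts of the tight rows. Choose $\rho$ tight rows $\tau_1,\dots,\tau_\rho$ and $\rho$ columns of $\bar z$ that form a nonsingular submatrix. Let $\delta$ be the absolute value of its determinant, with $\delta=1$ if $\rho=0$. Solve these rows for the chosen columns by Cramer's rule, and set the other $\bar z$-variables to zero. This gives $\Lambda$ such that the chosen rows vanish as required.

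For any other tight row $\tau$, Cramer's rule gives integers $\mu_j$, bounded by $\Delta$, with
$$\delta\tau-\sum_j\mu_j\tau_j=(a,0).$$
Here $a\in\mathbb Z^n$ has small entries. Evaluating at $v^\circ$ gives
$$\Big|\sum_i a_iM^i\Big|\le(\rho+1)\,\Delta\,(\theta+c_0),$$
which is small. If $a\neq0$ and $M>2\max_i|a_i|$, the left side is at least $M/2$, since the highest nonzero term dominates. For large $c$ this is impossible. So $a=0$, and $\tau$ is a combination of the chosen rows. This proves the claim.

Let $\lambda_z\in\mathbb Z^n$ be the row of $\Lambda$ for the variable $z$, and let $e_i$ be the $i$-th unit vector. Variables that are equated in Step 1 have the same $\lambda$. A variable equated with $x_i$ has $\lambda_z=\delta e_i$.

**Step 3: the values that a clause determines.** For a set $Z$ of variables and $C\subseteq\{1,\dots,n\}$, let $W(Z,C)$ be the rational span of the $\lambda_z$ with $z\in Z$ and the $e_i$ with $i\in C$. Let $\mathrm{cl}(Z)$ be the least set $C$ closed under two rules:

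- (i) if $e_i\in W(Z,C)$, then $i\in C$;
- (ii) if $f(\bar\imath,j)\in A$, $f\in F$ and $\bar\imath\subseteq C$, then $j\in C$.

The set $\mathrm{cl}(Z)$ is monotone in $\{\lambda_z\mid z\in Z\}$. It is also $F$-generated by at most $|Z|$ members.

To see the latter, build the set from $C=\emptyset$ by adding one element at a time. The number $\dim W(Z,C)-|C|$ starts at no more than $|Z|$ and is never negative. Rule (ii) does not increase it, and rule (i) decreases it by one. So rule (i) is used at most $|Z|$ times, and the elements it adds are the generators.

**Step 4: moving the subderivations.** Unfold the counterexample into a tree from its last clause, using the choices of Step 1. The tree has a small number of nodes.

At a node $\nu$, let $Z_\nu$ be the variables of its clause, and let $Y_\nu$ be those of its head. Put $B_\nu=\mathrm{cl}(Z_\nu)$. For $\nu$ other than the root, put $S_\nu=\mathrm{cl}(Y_\nu)$. Head variables are equated with variables of the parent. Hence $S_\nu$ is contained both in $B_\nu$ and in the set $B$ of the parent. We identify each such $\nu$ with the edge above it.

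Choose a small integer vector $g_\nu$ orthogonal to $W(Y_\nu,S_\nu)$ such that
$$g_\nu[i]=0\iff i\in S_\nu. \tag{1}$$
Such a vector exists. The orthogonal complement has a basis of small integer vectors, by Cramer's rule in the fixed dimension $n$. For $i\notin S_\nu$, rule (i) gives $e_i\notin W(Y_\nu,S_\nu)$, so coordinate $i$ does not vanish on the complement. By the grid fact, some combination of the basis with coefficients at most $n$ is nonzero in all these coordinates.

Introduce a parameter $s_\kappa$ for every edge $\kappa$, and define
$$\eta_\nu=\sum_{\kappa\text{ between the root and }\nu}s_\kappa g_\kappa,\qquad v_\nu=v^\circ+(\delta\eta_\nu,\Lambda\eta_\nu).$$
The coordinates of all the $v_\nu$ form a small family of affine functions of $\bar s$. By the grid fact, we can fix small integers $\bar s$ at which distinct functions take distinct values.

Then $\|v_\nu-v^\circ\|_\infty\le\beta$ for a small $\beta$. This bound depends only on $\Delta$, $n$ and the size of the tree, and not on $\theta$. We may therefore fix $\theta=c_0\beta$. In passing from $v^\circ$ to $v_\nu$, tight rows are unchanged, and the other rows change by less than their slack. So every $v_\nu$ solves $Gv\le b$.

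Coordinates with equal values are equal as functions of $\bar s$, so they also agree at $\bar s=0$. Hence there is a well-defined map $\pi$ that sends the value of each coordinate of each $v_\nu$ to the value of the same coordinate of $v^\circ$.

Write $[\nu,i]$ for the $x_i$-coordinate of $v_\nu$. By (1) and the choice of $\bar s$,
$$[\nu,i]=[\mu,j]\iff i=j\ \text{ and }\ i\in S_\kappa\text{ for every edge }\kappa\text{ between }\nu\text{ and }\mu. \tag{2}$$

**Step 5: the instance $U$.** Let $U$ consist of the atoms $R([\nu,i_1],\dots,[\nu,i_a])$ for which $R(i_1,\dots,i_a)\in A$ and $i_1,\dots,i_a\in B_\nu$. The map $\pi$ is a homomorphism from $U$ to $A[M]$, so $U\to A$.

Take $\{[\nu,i]\mid i\in B_\nu\}$ as the bag at $\nu$. By (2), and since $S_\kappa$ lies in the sets $B$ at both ends of $\kappa$, these bags form a tree decomposition. By Step 3, it is an $F$-decomposition of width $D(H)$.

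Suppose that two atoms for $f\in F$, contributed by $\nu$ and $\mu$, have the same arguments. By (2), they come from the same argument tuple $\bar\imath$ of $A$, and $\bar\imath\subseteq S_\kappa$ for all edges $\kappa$ between $\nu$ and $\mu$. Since $A$ is functional, they come from the same atom $f(\bar\imath,j)$. By rule (ii), $j\in S_\kappa$ for all those edges, so $[\nu,j]=[\mu,j]$. Thus $U$ is $F$-functional. This proves item 1.

**Step 6: the copies $U_t$.** We use the following facts about a nonempty rational polyhedron $\{v\mid Gv\le b\}$ [17, Chapters 7, 8 and 10]. If a coordinate is bounded above, its maximum is attained at a point whose coordinates are quotients of minors of $(G\,|\,b)$. If it is unbounded, there is a rational $d$ with $Gd\le0$ that is positive in that coordinate.

For large $c$ we have $x_i^\circ>\Delta$, so every $x_i$ is unbounded. The rows $x_i\ge0$ make the $\bar x$-coordinates of each such direction nonnegative. Adding the $n$ directions and scaling gives an integer vector $d$ with $Gd\le0$ that is positive in all $\bar x$-coordinates. Scale it further so that its entries are multiples of an integer $q$ that exceeds every difference between values of coordinates of the $v_\nu$. These values are then distinguished by their residues modulo $q$.

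For $u=[\nu,i]$, let $d_u$ be the $x_i$-coordinate of $d$. This is well defined by (2). If $u+td_u=u'+t'd_{u'}$, then $u\equiv u'\pmod q$. Hence $u=u'$ and $t=t'$, which proves item 2.

**Step 7: the new counterexample.** Let $K\supseteq U_t$ have all its guard atoms in $J$. At each node $\nu$, instantiate the clause by $v_\nu+td$, which solves $Gv\le b$. We check that these ground clauses form a counterexample.

- *Constraints* are rows of the system, so they hold.
- *Heads match body atoms.* Since $g_\nu$ is orthogonal to $\lambda_z$ for $z\in Y_\nu$, the assignments at $\nu$ and at its parent agree on $Y_\nu$. The parent's assignment satisfies the equations between $Y_\nu$ and the arguments of the corresponding body atom.
- *Positive $\Sigma$-atoms hold.* An argument equated with $x_i$ has $\lambda_z=\delta e_i$, so $i\in B_\nu$ by rule (i). Its value is the copy of $[\nu,i]$ in $U_t$. The atom therefore lies in $U_t\subseteq K$.
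- *Negated guards hold.* Suppose that a literal $\neg r(\bar y)$ at $\nu$ is false, so that $r((v_\nu+td)(\bar y))\in J$. Reducing modulo $q$ gives $r(v_\nu(\bar y))\in U$. Applying $\pi$ gives $r(v^\circ(\bar y))\in A[M]$, which contradicts the original counterexample.

Listing the nodes from the leaves upwards gives a counterexample of $H[K]$. This proves item 3. All bounds and constructions above are effective. ∎
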